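# Null-controllability of higher order parabolic equations with potentials: a rigidity theorem in dimension $d\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We investigate the system $\dot y=-Ay+f(t,x,y,\nabla y)+\mathbf 1_Eu$ in $L_p(\mathbb R^d)$, $p\in[1,\infty)$, where $A$ is strongly elliptic of order $2k$ with constant coefficients. For $f=0$ it is known to be (approximately) null-controllable from every thick set $E$. We prove that for $d\ge3$ a bounded potential can destroy this property whenever the principal symbol of $A$ is not the $k$-th power of a quadratic form. Approximate null-controllability then fails in every time, for suitable open periodic sets of arbitrarily small period and of density arbitrarily close to one. The potential is periodic in time, and it is real and smooth if $A$ has real coefficients. Conversely, if the symbol equals a power of a quadratic form and $E$ contains an equidistributed family of balls, we obtain exact null-controllability, including for $p=1$, for every globally Lipschitz $f$ vanishing at zero. For homogeneous symbols and $d\ge3$ the two results give a complete classification.

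## 1 Introduction

The subject of this paper is the control system
$$
\dot y(t)=-A_py(t)+f(t,\cdot,y(t),\nabla y(t))+\mathbf 1_Eu(t),\quad t\in(0,T],\qquad y(0)=y_0\in L_p(\mathbb R^d). \tag{1}
$$
Here $p\in[1,\infty)$, $A_p$ is a strongly elliptic operator of order $m=2k$ with constant coefficients, and the control $u$ acts on a measurable set $E\subset\mathbb R^d$. The system is null-controllable if every $y_0$ can be steered to $y(T)=0$. It is approximately null-controllable if, for every $y_0$, the norm of $y(T)$ can be made arbitrarily small.

For $f=0$ and thick $E$, Bombach, Gallaun, Seifert and Tautenhahn [BGST20] proved null-controllability if $p>1$, and cost-uniform approximate null-controllability if $p=1$. Their theorem holds for all strongly elliptic operators with constant coefficients. In [BGST20, Section 4.2] they ask whether it carries over to semilinear equations along the usual route. That route consists of an observability estimate for linearised equations, whose lower order coefficients depend on $t$ and $x$, followed by a fixed point argument.

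We show that for $d\ge3$ there is an algebraic obstruction. Suppose that the principal symbol is not a power of a quadratic form, as for $\partial_1^4+\partial_2^4+\partial_3^4$. By Theorem 2.3, approximate null-controllability then fails for some $f=V(t,x)y$ with bounded $V$, and for some open set $E$ whose thickness parameters can be prescribed. Theorem 2.5 is a converse. If the symbol is a power of a quadratic form and $E$ is equidistributed, then (1) is null-controllable for all globally Lipschitz $f$ vanishing at zero. Theorem 2.6 combines these statements. In particular, among real homogeneous operators in dimension $d\ge3$, the only ones that are null-controllable from all equidistributed sets under all bounded potentials are the operators $(-\Delta)^k$, up to a linear change of variables.

For the free heat equation in $L_2(\mathbb R^d)$, thickness was identified as the sharp condition in [EV18, WWZZ19]. Bounded potentials were treated for equidistributed sets in [DWZ20], and real bounded potentials for all thick sets in [WZ26]. Semilinear heat equations on unbounded domains are studied in [CMZ01] when the uncontrolled region is bounded, and in [WZ22] for equidistributed sets. For higher order equations, general principal parts are accessible when all coefficients are analytic [EMZ17]. The positive results known to us for non-analytic coefficients in several dimensions concern powers of second order operators: see [GK19, YL22] for the control of $\partial_t+\Delta^2$, and [SS87, Hu17] for unique continuation. Theorem 2.3 shows that for $d\ge3$ this restriction is necessary.

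By duality, an obstruction to controllability is a solution of the transposed equation that vanishes on $E$. Counterexamples to unique continuation for smooth higher order elliptic equations go back to Pliś [Pl61] and Cohen. The principle that a violation of pseudo-convexity leads to local non-uniqueness under a zero order perturbation was developed by Alinhac and others [Al81, Al83, AB95]; see [LZ82, Kh02] for anisotropic operators. Global counterexamples for wave and Schrödinger equations were obtained recently in [LLZ26, FLL26], in [LLZ26] with a real potential. Like those two papers, we join a local solution to a constant and then patch copies of it together.

Our main step is Proposition 3.1. It states that for $d\ge 3$ every principal symbol other than a power of a quadratic form has complex double characteristics of a certain type in an open set of directions. From these we build exact solutions concentrated on thin plates. A random superposition of the plates vanishes transversally, in the spirit of Donaldson's quantitative transversality [Do96], and this lets us absorb all errors into a potential. The proof of Theorem 2.5 uses more familiar tools: Carleman weights of Fursikov–Imanuvilov type [FI96], and a contraction in a weighted space as in [HLP20]. A localisation in space gives all values of $p$.

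The results are stated in Section 2 and proved in Sections 3 and 4. Section 5 describes their limits, and the appendix contains the Carleman estimate.

## 2 Observability and null-controllability under perturbations

Let $a$ be a polynomial on $\mathbb R^d$ of degree $m\ge1$ with complex coefficients. We assume that it is *strongly elliptic*, i.e. $\operatorname{Re}a(\xi)\ge c|\xi|^m-\omega$ for some $c>0$ and $\omega\in\mathbb R$. Then $m=2k$, and the principal part $b$ of $a$ satisfies $\operatorname{Re}b(\xi)\ge c|\xi|^m$.

Put $D=-i\nabla$ and $A=a(D)$, and let $-A_p$ be the generator of $S_t=e^{-ta(D)}$ on $L_p(\mathbb R^d)$. We call $A$ *real* if it maps real functions to real functions. The transpose of $\partial_t+A$ is
$$P=-\partial_t+a(-D).$$
The dot product on $\mathbb C^d$ is bilinear, $\nabla$ never includes the time derivative, and $C_b^\infty$ consists of the smooth functions that are bounded together with all derivatives.

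A measurable function $f(t,x,y,y')$ on $(0,T)\times\mathbb R^d\times\mathbb C\times\mathbb C^d$ is *admissible* if $f(t,x,0,0)=0$ and $f$ is Lipschitz in $(y,y')$ with a constant $M$ independent of $(t,x)$. We have $\|S_t\|_{L_p\to W^1_p}\le Ct^{-1/m}$ for $t\le T$. Hence, for admissible $f$ and $u\in L_1((0,T);L_p(E))$, the system (1) has a unique mild solution in $C([0,T];L_p)\cap L_1((0,T);W_p^1)$.

**Definition 2.1.** A measurable set $E\subset\mathbb R^d$ is

- *$(\rho,L)$-thick*, where $\rho\in(0,1]$ and $L\in(0,\infty)^d$, if it occupies at least the fraction $\rho$ of every translate of $\prod_i(0,L_i)$;
- *equidistributed* if there are $G,r>0$ such that $E\cap(Gj+(-G/2,G/2)^d)$ contains a ball $B(x_j,5r)$ for every $j\in\mathbb Z^d$;
- *periodic* if it is invariant under a lattice of full rank.

Non-empty open periodic sets are equidistributed, and equidistributed sets are thick.

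**Definition 2.2.** A homogeneous strongly elliptic polynomial of degree $2k$ is of *polyharmonic type* if it equals $q^k$ for a quadratic form $q$ with complex coefficients.

Our first theorem shows that for all other principal parts, observability can fail completely.

**Theorem 2.3.** *Let $d\ge3$, and let $a$ be a strongly elliptic polynomial whose principal part is not of polyharmonic type. Let $\rho\in(0,1)$ and $L\in(0,\infty)^d$. Then there are an open periodic $(\rho,L)$-thick set $E$ and functions $V\in L_\infty(\mathbb R^{1+d})$ and $\varphi\in C^\infty(\mathbb R^{1+d})$, both $2\pi$-periodic in $t$, such that*
$$
P\varphi=V\varphi,\qquad \varphi=0\ \text{ on }\mathbb R\times E,\qquad \varphi(t,\cdot)\not\equiv0\ \text{ for all }t,
$$
*and $\varphi$ and all its derivatives are $O(e^{-|x|})$. If $A$ is real, then $\varphi$ and $V$ are real and $V\in C_b^\infty$.*

*Consequently, for all $p\in[1,\infty)$, $T>0$ and $u\in L_1((0,T);L_p(E))$, the solution of (1) with $f=Vy$ satisfies*
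$$
\int y(T,x)\varphi(T,x)\,dx=\int y_0(x)\varphi(0,x)\,dx. \tag{2}
$$

**Remark 2.4.** For $m\ge4$ the hypothesis holds for generic principal parts. It holds for $\Delta^2+\varepsilon\partial_1^4$ with any $\varepsilon>0$. If we replace $V$ by $V+1$ and $\varphi$ by $e^{-t}\varphi$, then (2) gives $\|y(T)\|_p\ge ce^T$ for suitable $y_0$ and all controls. So stabilisability fails as well.

**Theorem 2.5.** *Let $d\ge1$, let $a$ be of polyharmonic type, let $E$ be equidistributed, and let $T,M>0$. Then there is $C>0$ with the following property. For every $p\in[1,\infty)$, every admissible $f$ with Lipschitz constant $M$, and every $y_0\in L_p(\mathbb R^d)$, there is a control $u$ with*
$$
\|u\|_{L_\infty((0,T);L_p(E))}\le C\|y_0\|_{L_p(\mathbb R^d)}\qquad\text{and}\qquad y(T)=0 .
$$

Together, the two theorems give the classification.

**Theorem 2.6.** *Let $d\ge3$ and $p\in[1,\infty)$, and let $a$ be homogeneous and strongly elliptic. The following are equivalent.*

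1. *$a$ is of polyharmonic type.*
2. *The system (1) is null-controllable for all equidistributed $E$, all $T>0$ and all admissible $f$.*
3. *There are $\rho\in(0,1)$ and $L\in(0,\infty)^d$ such that, for every open periodic $(\rho,L)$-thick set $E$ and every $V\in L_\infty(\mathbb R^{1+d})$, the system (1) with $f=Vy$ is approximately null-controllable in some time.*

*Proof (assuming Theorems 2.3 and 2.5).* The first statement implies the second by Theorem 2.5, and the second clearly implies the third. Suppose that the first fails. Given $\rho$ and $L$, take $E,V,\varphi$ from Theorem 2.3 and put $y_0=\overline{\varphi(0,\cdot)}$. By (2),
$$\|y(T)\|_p\ge\|\varphi(0,\cdot)\|_2^2\big/\sup_t\|\varphi(t,\cdot)\|_{p'}>0$$
for all $T$ and all controls. Hence the third statement fails. ∎

## 3 Proof of Theorem 2.3

In this section $d\ge3$ and $b$ is not of polyharmonic type. In particular $m\ge4$. Absorbing a constant into $V$, we assume $a(0)=0$.

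### 3.1 Double characteristics

Let
$$
\mathcal C=\{\zeta\in\mathbb C^d:\ b(\zeta)\in i\mathbb R\setminus\{0\},\ \ \nabla b(\zeta)\cdot\operatorname{Im}\zeta=0\}.
$$
For $\zeta\in\mathcal C$, the wave $e^{tb(\zeta)-ix\cdot\zeta}$ is periodic in time and grows in the direction $N=\operatorname{Im}\zeta$. Moreover, $s=0$ is a multiple root of $b(\zeta+sN)-b(\zeta)$. The set $\mathcal C$ is invariant under multiplication by non-zero real numbers.

**Proposition 3.1.** *The set $\operatorname{Im}\mathcal C\subset\mathbb R^d$ has non-empty interior.*

*Proof.* Assume the contrary. Put $\mathcal B=\{\zeta\in\mathcal C:b(\zeta)=\pm i\}$ and $v=\nabla b/(mb)$. For $\zeta=\xi+iN\in\mathcal B$ we have $N\neq0$ by strong ellipticity. Euler's identity $v(\zeta)\cdot\zeta=1$ gives
$$
v(\zeta)\cdot N=0,\qquad v(\zeta)\cdot\xi=1. \tag{3}
$$
Thus $\xi$ and $N$ span a plane $\Pi(\zeta)$. By a plane we mean a two-dimensional linear subspace $\Pi\subset\mathbb R^d$, and $\Pi_{\mathbb C}$ is its complexification. The planes form a manifold of dimension $2d-4$. For an orthonormal basis $e,n$ of a plane we write $e(\theta)=e\cos\theta+n\sin\theta$ and $n(\theta)=e'(\theta)$.

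*Step 1. For almost every plane $\Pi$, the set $\mathcal B\cap\Pi_{\mathbb C}$ is non-empty.*

A complex linear form on $\mathbb R^d$ has a non-trivial real zero because $d\ge3$. So $b$ has no linear factor. As $b$ is not a power of a quadratic form, its square-free part has degree $r\ge3$. Hence, for almost every $\Pi$, the polynomial $b$ has exactly $r$ distinct zeros on the projective line $\mathbb P(\Pi_{\mathbb C})$.

Fix such a plane. The curve $Y=\{\zeta\in\Pi_{\mathbb C}:b(\zeta)=i\}$ is an $m$-sheeted covering of this line with the $r$ zeros removed. The fundamental group of each component of $Y$ therefore has finite index in a free group of rank $r-1\ge2$. In particular it is not cyclic.

Every point of $Y$ can be written uniquely as $\eta e(\theta)+sn(\theta)$ with $\eta\in\mathbb R$, $\theta\in\mathbb R/2\pi\mathbb Z$ and $\operatorname{Im}s>0$. The polynomial $s\mapsto b(\eta e(\theta)+sn(\theta))-i$ always has degree $m$ and has no real roots. If $\mathcal B\cap\Pi_{\mathbb C}$ were empty, all its roots would be simple. Then $Y$ would be a covering of the cylinder of pairs $(\eta,\theta)$, and its components would have cyclic fundamental groups. This is a contradiction.

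*Step 2. There are $\nu_1,\dots,\nu_J\in\mathbb R^d\setminus\{0\}$ such that almost every plane satisfies*
$$
\nu_1\in v(\mathcal B\cap\Pi_{\mathbb C})\subset\{\nu_1,\dots,\nu_J\}. \tag{4}
$$

The set $\mathcal B$ is semialgebraic. It is thus a finite union of connected smooth manifolds on each of which $\zeta\mapsto\Pi(\zeta)$ has constant rank [BCR98, Chapters 2 and 9]. Their tangent vectors $X$ satisfy $v\cdot X=0$, since $b$ is locally constant on $\mathcal B$.

Along a smooth curve in $\mathcal B$ on which $\Pi(\zeta)$ is constant, (3) forces $\dot\zeta\in\mathbb CN$. Then the direction of $N$ is constant, and the curve stays in a line $\zeta_0+\mathbb CN_0$. On this line $b$ is a non-constant polynomial, so the curve is constant. Therefore $\zeta\mapsto\Pi(\zeta)$ is an immersion on each of our manifolds. Those of dimension less than $2d-4$ are mapped to null sets. By Step 1, at least one has dimension $2d-4$.

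Let $S$ be any of the manifolds of dimension $2d-4$. We claim that $v$ is a real constant on $S$. For $\zeta\in S$, the quotient map
$$T_\zeta S\to\mathbb C^d/\Pi(\zeta)_{\mathbb C}$$
represents the differential of $\zeta\mapsto\Pi(\zeta)$, so it is a real isomorphism. By our assumption, $\zeta\mapsto N/|N|$ has rank at most $d-2$ on $S$. The kernel of its differential,
$$K=\{X\in T_\zeta S:\operatorname{Im}X\in\mathbb RN\},$$
has dimension at least $d-2$. Hence the quotient map sends $K$ onto $\mathbb R^d/\Pi(\zeta)$. For $X\in K$ we have $v\cdot\operatorname{Re}X=0$. Together with (3), this shows that $v$ is real on $S$.

Let $H$ be the complex Jacobian of $v$. It is symmetric, and $H\zeta=-v$ by homogeneity. For $X\in T_\zeta S$, the vector $HX$ is real and $HX\cdot\zeta=-v\cdot X=0$. Thus $HX\perp\Pi(\zeta)$. For $X'\in K$ it follows that
$$
HX'\cdot\operatorname{Im}X=\operatorname{Im}(HX'\cdot X)=HX\cdot\operatorname{Im}X'=0 .
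$$
The vectors $\operatorname{Im}X$ and the plane $\Pi(\zeta)$ span $\mathbb R^d$. Hence $K\subset\ker H$. Since $d\ge3$, we obtain $\det H=0$ on $S$.

On the other hand, $\det H$ does not vanish identically. Let $\xi_0$ minimise $\operatorname{Re}b$ on the real unit sphere. Then $\operatorname{Re}b(\xi)-|\xi|^m\operatorname{Re}b(\xi_0)$ has a minimum at $\xi_0$. So $\operatorname{Re}b''(\xi_0)$ is positive definite, and $b''(\xi_0)$ is invertible. If $H(\xi_0)X=0$, then $b''(\xi_0)X$ is a multiple of $\nabla b(\xi_0)=b''(\xi_0)\xi_0/(m-1)$. Thus $X\in\mathbb C\xi_0$, and $H(\xi_0)\xi_0=-v(\xi_0)\ne0$ gives $X=0$.

As $\det H$ is homogeneous, the algebraic set $\{b^2=-1,\ \det H=0\}$ has complex dimension at most $d-2$. It contains $S$, which has real dimension $2d-4$. So a dense subset of $S$ is open in the regular part of this set, and there $T_\zeta S$ is a complex subspace. It contains $K+iK$, which is mapped onto $\mathbb C^d/\Pi(\zeta)_{\mathbb C}$. Thus $T_\zeta S=K+iK\subset\ker H$, and $v$ is constant on $S$.

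Let $\nu_1,\dots,\nu_J$ be these constants. This proves the inclusion in (4). By Chevalley's theorem, the pairs of vectors in $\mathbb C^d$ whose complex span meets $\{b^2=-1,\ v=\nu_1\}$ form a constructible set. This set contains a non-empty open set of real pairs. It is therefore Zariski dense, and so contains a non-empty Zariski open set and almost every real pair. Finally, $b(\zeta)^2=-1$ and $v(\zeta)=\nu_1$ imply $\zeta\in\mathcal B$, because $\nu_1$ is real and $\nu_1\cdot\zeta=1$.

*Step 3. The contradiction.*

Choose a plane $\Pi_0\subset\nu_1^\perp$ that is orthogonal to $\nu_j$ only if $\nu_j$ is parallel to $\nu_1$. Choose planes $\Pi_\ell\to\Pi_0$ satisfying (4), and points $\zeta_\ell\in\mathcal B\cap(\Pi_\ell)_{\mathbb C}$ with $v(\zeta_\ell)=\nu_1$. Let $e_\ell,n_\ell$ be an orthonormal basis of $\Pi_\ell$ with $n_\ell$ parallel to $\operatorname{Im}\zeta_\ell$. We may assume that these bases converge to a basis $e,n$ of $\Pi_0$. By (3),
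$$\nu_1\cdot n_\ell=0,\qquad \zeta_\ell=(\nu_1\cdot e_\ell)^{-1}(e_\ell+s_\ell(0)n_\ell)$$
for some $s_\ell(0)\in\mathbb C$.

Continue $s_\ell(0)$ to a continuous root $s_\ell(\theta)$, $\theta\in[0,\pi]$, of the equation $\partial_sb(e_\ell(\theta)+sn_\ell(\theta))=0$. This root is smooth outside a finite set. It is bounded uniformly in $\ell$ and $\theta$, by ellipticity. Let $c_\ell(\theta)=b(e_\ell(\theta)+s_\ell(\theta)n_\ell(\theta))$. Using $\nabla b\cdot n_\ell(\theta)=0$ and Euler's identity, we find $c_\ell'=-ms_\ell c_\ell$. Hence
$$
c_\ell(\theta)=c_\ell(0)\exp\Big(-m\int_0^\theta s_\ell\Big),\qquad 0<|c_\ell(0)|=|\nu_1\cdot e_\ell|^m\to0. \tag{5}
$$
Thus $c_\ell\to0$ uniformly, and $s_\ell(\theta)$ approaches the set of roots of $s\mapsto b(e(\theta)+sn(\theta))$, uniformly in $\theta$. These roots are
$$\sigma_w(\theta)=\frac{w\cdot n(\theta)}{w\cdot e(\theta)},$$
where $\mathbb Cw$ runs through the zero lines of $b$ in $(\Pi_0)_{\mathbb C}$. Their graphs are disjoint. So along a subsequence, $s_\ell\to\sigma_w$ uniformly for one $w$.

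Since $b$ has no non-trivial real zeros, $\operatorname{Re}w$ and $\operatorname{Im}w$ are linearly independent. So $w\cdot e(\theta)$ traverses half of an ellipse centred at $0$, and $\operatorname{Im}\int_0^\pi\sigma_w=\pm\pi$. By (5), the increment of $\arg c_\ell$ over $[0,\pi]$ tends to $\mp m\pi$. For large $\ell$ there is therefore $\theta_\ell\in(0,\pi)$ with $c_\ell(\theta_\ell)\in i\mathbb R$. Then
$$|c_\ell(\theta_\ell)|^{-1/m}\big(e_\ell(\theta_\ell)+s_\ell(\theta_\ell)n_\ell(\theta_\ell)\big)\in\mathcal B .$$
By (4), along a subsequence $v$ takes a fixed value $\nu_j$ at these points. By (3),
$$\nu_j\cdot n_\ell(\theta_\ell)=0,\qquad \nu_j\cdot e_\ell(\theta_\ell)=|c_\ell(\theta_\ell)|^{1/m}\to0.$$
Hence $\nu_j\perp\Pi_0$, and $\nu_j$ is parallel to $\nu_1$. Now $\nu_1$ is orthogonal to both $n_\ell(0)$ and $n_\ell(\theta_\ell)$, which span $\Pi_\ell$. This contradicts $\nu_1\cdot\zeta_\ell=1$. ∎

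### 3.2 Solutions concentrated on plates

The set $\mathcal C$ is $\sigma$-compact. By Proposition 3.1 and Baire's theorem, there are a compact set $\mathcal Z\subset\mathcal C$ and an open ball $B$ with $B\cup(-B)\subset\operatorname{Im}\mathcal Z$. Fix a basis $N_1,\dots,N_d\in B$ and put $N_{d+j}=-N_j$. Define the parallelepipeds
$$Q(r)=\{x:\ N_j\cdot x<r\text{ for }j=1,\dots,2d\}.$$
We write $\mathbb T=\mathbb R/2\pi\mathbb Z$. Theorem 2.3 will follow from the next statement.

**Proposition 3.2.** *Let $0<r_0<r_1$. There are a smooth function $w$ and a bounded function $V_0$ on $\mathbb T\times\mathbb R^d$ such that $Pw=V_0w$, that $w=0$ for $x\in Q(r_0)$, and that $w=1$ and $V_0=0$ for $x\notin Q(r_1)$. If $A$ is real, then $w$ and $V_0$ are real and $V_0$ is smooth.*

To prepare the proof, set
$$
\psi_j(x)=N_j\cdot x+\frac\kappa2|x|^2-\frac{r_0+r_1}2,\qquad \psi=\max_j\psi_j .
$$
Here $\kappa>0$ is so small that $\psi<0$ on $Q(r_0)$ and $\nabla\psi_j\in B\cup(-B)$ on $Q(r_1)$. With $\delta_*=(r_1-r_0)/2$ we have $\{\psi<\delta_*\}\subset Q(r_1)$. We work on $\mathcal O=\mathbb T\times\{0<\psi<\delta_*\}$.

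Let $F(s)=-s^{-14}/14$ for $s>0$, let $e^{F(s)}=0$ for $s\le0$, and put $\Theta=\sum_je^{F(\psi_j)}$. Each function $s^{-n}e^{F(s)}$ is increasing near $0$. Hence on $\mathcal O$
$$
e^{F(\psi)}\le\Theta\le2d\,e^{F(\psi)},\qquad|\partial^\alpha\Theta|\le C_\alpha\psi^{-15|\alpha|}\Theta. \tag{6}
$$
We call a smooth function on $\mathcal O$ *moderate* if each of its derivatives in $(t,x)$, including the function itself, is $O(\psi^{-n})$ for some $n$. We call it *negligible* if each is $O(\psi^n)$ for all $n$. A negligible function extends smoothly by zero to $\{\psi\le0\}$.

**Lemma 3.3.** *Let $\delta=\psi(x_0)=\psi_j(x_0)>0$ be sufficiently small. Put $N=\nabla\psi_j(x_0)$, $x'=x-x_0$ and*
$$\varrho(x)=\delta^{-12}|x'|^2+\delta^{-18}(N\cdot x')^2 .$$
*There are smooth solutions $W_0,\dots,W_d$ of $PW=0$ on $\mathbb T\times\mathbb R^d$ such that, with constants independent of $x_0$:*

(a) *$|\partial^\alpha_{t,x}W_l|\le C_\alpha\delta^{-15m|\alpha|}\Theta$ where $\varrho\le1$;*

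(b) *$|\partial^\alpha_{t,x}W_l|\le C_{\alpha,n}\delta^n\Theta$ for all $n$ where $1/2\le\varrho\le1$;*

(c) *where $|x'|\le(2\delta)^{40}$, the matrix with columns $\Theta^{-1}(W_l,\nabla W_l)$ has a determinant of modulus at least $1$.*

*Proof.* Take $z\in\mathcal Z$ with $\operatorname{Im}z=N$, and put $g=\nabla b(z)$. Then $g\cdot N=0$. Moreover $|g|\ge c$ by compactness, since $g\cdot z=mb(z)\ne0$.

Let $\theta_0=0$. For $l\ge1$, let $\theta_l$ be the $l$-th standard unit vector, multiplied by a unimodular number so that $g\cdot\theta_l\in i\mathbb R$. Choose $\tau_l\in\mathbb Z$ with
$$|i\tau_l-\delta^{-15m}(b(z)+\delta^9g\cdot\theta_l)|\le1.$$
For complex $\eta,\gamma$ with $|\eta|\le2$ and $|\gamma|\le\delta^{-1}$, consider
$$
\zeta=\delta^{-15}\big(z+\delta^5\eta N+\delta^9\theta_l+\delta^{10}\gamma\bar g\big).
$$
As $g\cdot N=0$, Taylor's formula gives, uniformly,
$$\delta^{15m-10}(a(\zeta)-i\tau_l)=|g|^2\gamma+O(1).$$
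By Rouché's theorem, this expression has exactly one zero $\gamma(\eta)$ in a large disc of fixed radius. The zero is simple and hence holomorphic in $\eta$. Let $\zeta_l(\eta)$ be the corresponding vector. Take an even function $\chi\in C_c^\infty(-1,1)$ with integral $1$, and define
$$
W_l(t,x)=e^{F(\delta)+i\tau_lt}\int\chi(\eta)\,e^{-ix'\cdot\zeta_l(\eta)}\,d\eta .
$$
Then $PW_l=0$.

Let $\varrho\le1$, so that $|x'|\le\delta^6$ and $|N\cdot x'|\le\delta^9$. The factor $\exp(-ix'\cdot(\delta^{-6}\theta_l+\delta^{-5}\gamma(\eta)\bar g))$ and the vector $\delta^{15}\zeta_l(\eta)$ are bounded together with all their $\eta$-derivatives. Integration by parts gives
$$
|\partial_{t,x}^\alpha W_l|\le C_{\alpha,n}\,\delta^{-15m|\alpha|}\,e^{F(\delta)+\delta^{-15}N\cdot x'}\,(1+\delta^{-10}|N\cdot x'|)^{-n}.
$$
Furthermore $\psi_j(x)-\delta=N\cdot x'+\kappa|x'|^2/2=O(\delta^9)$. Therefore
$$
\log\Theta(x)\ge F(\psi_j(x))=F(\delta)+\delta^{-15}N\cdot x'+\tfrac\kappa2\delta^{-15}|x'|^2+O(\delta^2).
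$$
This proves (a). If $\varrho\ge1/2$, then $\delta^{-15}|x'|^2\ge\delta^{-3}/4$ or $\delta^{-10}|N\cdot x'|\ge\delta^{-1}/2$. This proves (b).

For $|x'|\le(2\delta)^{40}$, the identity $\int\eta\chi(\eta)\,d\eta=0$ gives
$$
e^{-F(\delta)-i\tau_lt}\big(W_l,\ \delta^6(i\nabla W_l-\delta^{-15}zW_l)\big)=(1,\theta_l)+O(\delta).
$$
Also $\Theta\le Ce^{F(\delta)}$ there. So the determinant in (c) has modulus at least $c\delta^{-6d}\ge1$. ∎

### 3.3 A transversal approximate solution

**Lemma 3.4.** *There are $w_1\in C^\infty(\mathcal O)$, $n\in\mathbb N$ and $c>0$ such that $w_1/\Theta$ is moderate, $Pw_1/\Theta$ is negligible, $w_1=1$ where $\psi$ is close to $\delta_*$, and*
$$
|w_1|+|\nabla w_1|\ge c\,\psi^n\Theta\quad\text{on }\operatorname{supp}Pw_1. \tag{7}
$$
*If $A$ is real, then $w_1$ is real.*

*Proof. Step 1. Random superposition.* Let $h$ run through all sufficiently small powers of $2$. In each layer $\Lambda_h=\{h/2<\psi\le h\}$ choose a maximal $h^{40}$-separated set of points $x_0$. It has $O(h^{-40d})$ elements. Let $\beta$ be a smooth real function with $\beta=0$ on $(-\infty,0]$ and $\beta=1$ on $[1,\infty)$. For an integer $n$ to be chosen, put
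$$
w_0=\sum_{x_0}\sum_{l=0}^dZ_{x_0,l}\;\beta\big(\delta^{-n}(1-\varrho)\big)\,W_l .
$$
Here $\delta,\varrho,W_l$ belong to $x_0$ as in Lemma 3.3. The $Z_{x_0,l}$ are independent and uniformly distributed in the complex unit disc. If $A$ is real, we take the real part of the sum.

Only $O(h^{-40d})$ terms are non-zero on $\Lambda_h$, and each has $\delta$ comparable to $h$. Derivatives of the cut-offs are supported in the shells $\{1-\delta^n\le\varrho\le1\}$, where (b) applies. Thus $w_0/\Theta$ is moderate, and $Pw_0/\Theta$ is negligible and supported in the union of the shells. For the same reason, the first derivatives of
$$J=\Theta^{-1}(w_0,\nabla w_0)$$
in $(t,x)$ are $O(\psi^{-n_0})$, with an exponent $n_0$ independent of $n$. All these bounds are deterministic.

Fix $(t,x)\in\mathbb T\times\Lambda_h$ and a chosen point $x_0\in\Lambda_h$ with $|x-x_0|\le h^{40}$. Condition on all coefficients except $Z=(Z_{x_0,l})_l$. Then $J$ is either $J_0+\mathsf MZ$ or its real part, where $J_0$ is fixed. By (a) and (c), $\|\mathsf M\|\le Ch^{-15m}$ and $|\det\mathsf M|\ge1$. So $\mathsf MZ$ has a bounded density supported in a ball of radius $Ch^{-15m}$. It follows that
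$$
\mathbb P(|J(t,x)|\le\varepsilon)\le\mathbb P(|\operatorname{Re}J(t,x)|\le\varepsilon)\le C(\varepsilon h^{-15m})^{d+1}.
$$

Let $\Sigma_h$ consist of the points of $\mathbb T\times\Lambda_h$ for which $x$ lies in a shell or $\psi(x)=h$. Each shell lies within distance $\delta^n$ of the boundary of an ellipsoid, and $\{\psi=h\}$ is also the boundary of a convex body. All these bodies lie in a fixed ball. Hence $\Sigma_h$ is covered by $O(h^{-40d-nd})$ balls of radius $h^n$ centred in $\Sigma_h$.

Take $\varepsilon=h^{n-n_0-1}$. The probability that $|J|\le\varepsilon$ at one of the centres is at most
$$Ch^{\,n-40d-(d+1)(n_0+15m+1)}.$$
Fix $n$ so that this exponent is positive. By the Borel–Cantelli lemma, there is a choice of coefficients such that, for all small $h$,
$$
|J|\ge\varepsilon-Ch^{n-n_0}\ge h^n\quad\text{on }\Sigma_h .
$$
Thus there is $h_1\in(0,\delta_*/4)$ such that $w_0$ satisfies (7) in $\{\psi\le h_1\}$, and $(w_0,\nabla w_0)\neq0$ on $\{\psi=h_1\}$. By compactness, the latter remains true on $\{h_1\le\psi\le h_2\}$ for some $h_2\in(h_1,2h_1)$.

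*Step 2. Joining to a constant.* Choose a smooth function $\tilde w$ that equals $w_0$ for $\psi\le h_2$ and $1$ for $\psi\ge2h_1$. Choose a smooth function $\chi(x)$ supported in $\{h_1<\psi<3h_1\}$ and equal to $1$ on $\{h_2\le\psi\le2h_1\}$. Put
$$\hat w=\tilde w+\chi(x)(\lambda_0+\lambda\cdot x).$$
All data are taken real if $A$ is real. Otherwise $(\lambda_0,\lambda)\in\mathbb C^{1+d}$.

For small $(\lambda_0,\lambda)$, the zeros of $(\hat w,\nabla\hat w)$ in $\{\psi\ge h_1\}$ form a compact subset of $\{h_2<\psi<2h_1\}$. There they are the solutions of
$$(x\cdot\nabla\tilde w-\tilde w,\,-\nabla\tilde w)=(\lambda_0,\lambda).$$
By Sard's theorem, we may take $(\lambda_0,\lambda)$ to be a regular value of the left-hand side. In the complex case there are then no zeros, because $d+1<2d+2$, and we put $w_1=\hat w$.

In the real case there are finitely many zeros $X_0$ in space-time. Near each of them, $|(\hat w,\nabla\hat w)(X)|\ge c|X-X_0|$. The space-time $2$-jets at $X_0$ of the local solutions $e^{ta(\zeta)-ix\cdot\zeta}$ span all $2$-jets. Otherwise a non-zero polynomial of degree at most two would vanish at all points $(a(\zeta),\zeta)$, which is impossible for $m\ge4$. Taking real parts, we find a real local solution $W$ of $PW=0$ with the same $2$-jet at $X_0$ as $\hat w$.

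Add $\chi_0((X-X_0)/\varepsilon)(W-\hat w)$ to $\hat w$, where $\chi_0$ is a cut-off equal to $1$ near $0$. This changes $(\hat w,\nabla\hat w)$ by $O(|X-X_0|^2)$, uniformly in $\varepsilon$. For small $\varepsilon$ no new zeros appear, and the new function is annihilated by $P$ near $X_0$. Doing this at each zero gives $w_1$.

In both cases $(w_1,\nabla w_1)$ has no zero on the compact set $\operatorname{supp}Pw_1\cap\{\psi\ge h_1\}$. This completes the proof of (7). ∎

### 3.4 Construction of the potential

*Proof of Proposition 3.2.* Put $U=w_1/\Theta=U_1+iU_2$ with real $U_1,U_2$. Let $\tilde P=\Theta^{-1}P\Theta$ and $R=\tilde PU$. The function $U$ and the coefficients of $\tilde P$ are moderate, and $R$ is negligible. For any negligible $g$, the product rule gives
$$
\tilde P(gU_j^m)=(-1)^km!\,g\,b(\nabla U_j)+U_j\cdot(\text{a negligible function}). \tag{8}
$$
Set $\Xi=\sum_{j=1}^2\big(b(\nabla U_j)+U_j^m\big)$. By strong ellipticity, (6) and (7),
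$$\operatorname{Re}\Xi\ge c(|U|+|\nabla U|)^m\ge c'\psi^{m(n+15)}\quad\text{on }\operatorname{supp}R.$$
Hence $R/\Xi$, defined as zero outside $\operatorname{supp}R$, is smooth and negligible.

Let $\chi\in C_c^\infty(\mathbb C)$ be real and equal to $1$ near $0$. Define
$$
g=-\frac{(-1)^k}{m!}\,\chi(U/\varepsilon)\,\frac R\Xi,\qquad\tilde U=U+g\,(U_1^m+U_2^m).
$$
Fix $\varepsilon$ so small that $|g||U|^{m-1}\le1/2$. Then $|\tilde U|\ge|U|/2$.

The leading terms in (8) cancel $\chi(U/\varepsilon)R$ up to negligible multiples of $U_1$ and $U_2$. The remaining part $(1-\chi(U/\varepsilon))R$ is a negligible multiple of $U$. Therefore
$$\tilde P\tilde U=G_1U_1+G_2U_2$$
with negligible $G_1,G_2$.

Put $w=\Theta\tilde U$. Then $|Pw|\le C|w|$, so $Pw=V_0w$ with a bounded measurable $V_0$. If $A$ is real, then $U_2=0$, and we take $V_0=G_1/(1+gU^{m-1})$. This function is real, smooth and negligible.

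The function $w$ is negligible, and we extend $w$ and $V_0$ by zero to $\{\psi\le0\}$. Where $\psi$ is close to $\delta_*$, we have $w=1$ and $V_0=0$. We extend by these values to $\{\psi\ge\delta_*\}$. ∎

*Proof of Theorem 2.3.* Let $0<r_0<r_1<r$. Let $\Gamma$ be a lattice such that the translates $Q(r)+\gamma$, $\gamma\in\Gamma$, tile $\mathbb R^d$ up to a null set. Put $E=Q(r_0)+\Gamma$. Every translate of $\prod_i(0,L_i)$ is filled by whole tiles up to a fraction $O(r)$, and $E$ occupies the fraction $(r_0/r)^d$ of each tile. So $E$ is $(\rho,L)$-thick if $r$ is small and $r_0/r$ is close to $1$.

Mollifying $\mathbf 1_{Q(r)}$, we obtain $0\le\vartheta\in C_c^\infty(\mathbb R^d)$ with $\vartheta=1$ near $\overline{Q(r_1)}$ and $\sum_\gamma\vartheta(\cdot-\gamma)=1$. With $w$ from Proposition 3.2, define
$$
\varphi(t,x)=\sum_{\gamma\in\Gamma}e^{-|\gamma|}\,\vartheta(x-\gamma)\,w(t,x-\gamma).
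$$
This function and all its derivatives are $O(e^{-|x|})$.

Near $\overline{Q(r_1)}+\gamma$ we have $\varphi=e^{-|\gamma|}w(t,x-\gamma)$, and we put $V=V_0(t,x-\gamma)$. In particular $\varphi=0$ on $\mathbb R\times E$. Outside $Q(r_1)+\Gamma$ we have $\varphi\ge ce^{-|x|}$, and we put $V=P\varphi/\varphi$. The two definitions agree on the overlap, and $V$ has the stated properties.

Finally, testing (1) with $\varphi$ gives
$$
\frac d{dt}\int y\varphi\,dx=\int y\,(V\varphi-P\varphi)\,dx+\int_Eu\varphi\,dx=0 .
$$
This is (2). ∎

## 4 Proof of Theorem 2.5

Now $a=q^k$, so that $P=-\partial_t+A$. With $x_j$ and $r$ as in Definition 2.1, let
$$\Omega_\lambda=\{x:\ |x-x_j|>\lambda r\text{ for all }j\}.$$
We write $\langle x\rangle=(1+|x|^2)^{1/2}$. The following Carleman estimate is proved in the appendix.

**Proposition 4.1.** *There are a real function $\phi\in C_b^\infty(\mathbb R^d)$ with $\phi\le-1$ and constants $C,\tau_0\ge1$ such that*
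$$
\tau^{3/2}\|e^{\tau\phi-\langle x-j\rangle}v\|_2\le C\|e^{\tau\phi-\langle x-j\rangle}(A-i\sigma)v\|_2
$$
*for all $\tau\ge\tau_0$, $\sigma\in\mathbb R$, $j\in\mathbb Z^d$ and $v\in C_c^\infty(\Omega_1)$.*

We also need a parametrix. Let $\mathcal E=\mathbf 1_{t>0}\,\mathcal F^{-1}e^{-ta}$ be the fundamental solution of $\partial_t+A$. It is smooth away from the origin, and $\mathcal E(\ell^mt,\ell x)=\ell^{-d}\mathcal E(t,x)$. Let $\mathcal E_\ell=\chi(t/\ell^m,x/\ell)\,\mathcal E$, where $\chi$ is a cut-off supported in the unit ball and equal to $1$ near $0$. Then
$$
z=\mathcal E_\ell*(\partial_t+A)z+R_\ell*z,\qquad\|\nabla\mathcal E_\ell\|_1=C\ell^{m-1},\qquad\|\nabla R_\ell\|_1=C'\ell^{-1}, \tag{9}
$$
where $R_\ell$ is smooth. Both kernels are supported in $\{|t|\le\ell^m,\ |x|\le\ell\}$.

Suppose that $|(\partial_t+A)z|\le M(|z|+|\nabla z|)+K$ on a space-time ball $2B$, where $K$ is a constant. By scaling, there is $p_0>1$ such that $\partial_x^\alpha\mathcal E_\ell\in L_{p_0}$ for $|\alpha|<m$. Each application of (9) and Young's inequality, on a slightly smaller ball, therefore lowers the reciprocal of the integrability exponent by $1-1/p_0$. After finitely many steps we obtain
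$$
\sum_{|\alpha|<m}\|\partial_x^\alpha z\|_{L_\infty(B)}\le C\big(\|z\|_{L_1(2B)}+\|\nabla z\|_{L_1(2B)}+K\big). \tag{10}
$$
The constant depends only on $a$, $M$ and the radius of $B$.

Let $I=(T/4,T)$. Functions on $I\times\mathbb R^d$ are extended by zero in time. For a large parameter $s$, put
$$\tau(t)=s\big((t-T/4)(T-t)\big)^{-4}.$$
With $C_j=j+[0,1)^d$, define the norms
$$
\|g\|_X=\big\|\big(\|e^{-\tau\phi}g\|_{L_2(I\times C_j)}\big)_j\big\|_{\ell_p},\qquad\|g\|_Y=\big\|\big(\|g\|_{L_\infty(I\times C_j)}\big)_j\big\|_{\ell_p}.
$$

**Lemma 4.2.** *Let $\varepsilon>0$. For $s$ large, independently of $p$, there is a linear map $\mathcal G\colon X\to X$ such that $(\partial_t+A)\mathcal Gg=g$ in $\mathbb R\times\Omega_1$ and*
$$\|\mathcal Gg\|_X+\|\mathbf 1_{\Omega_2}\nabla\mathcal Gg\|_X\le\varepsilon\|g\|_X .$$

*Proof.* The constants in this proof do not depend on $s$ or $p$. For large $s$ we have $|\tau'|\le\tau^{5/4}$. A primitive $\vartheta$ of $\tau^{5/4}$ maps $I$ onto $\mathbb R$. Choose a real $\chi\in C_c^\infty(\mathbb R)$ with $\sum_n\chi(\cdot-n)^2=1$, and put $\chi_n=\chi(\vartheta-n)$. Then $|\chi_n'|\le C\tau^{5/4}$. On $\operatorname{supp}\chi_n$, the function $\tau$ differs from a constant $\tau_n$ by $O(1)$.

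Write $\omega_j=e^{\tau\phi-\langle x-j\rangle}$, and let $v\in C_c^\infty(I\times\Omega_1)$. Apply Proposition 4.1, with parameter $\tau_n$, to the Fourier transform in time of $\chi_nv$. Plancherel's theorem and summation of the squares over $n$ give
$$
\|\omega_jv\|_2\le C\|\tau^{-3/2}\omega_jPv\|_2+C\|\tau^{-1/4}\omega_jv\|_2 .
$$
For large $s$ the last term is absorbed.

Apply the Riesz representation theorem to the functional $\tau^{-3/2}\omega_jPv\mapsto\int\mathbf 1_{C_j}gv$. We obtain $z_j$, depending linearly on $g$, such that
$$
(\partial_t+A)z_j=\mathbf 1_{C_j}g\ \text{ in }I\times\Omega_1,\qquad\|\tau^{3/2}\omega_j^{-1}z_j\|_2\le C\|e^{-\tau\phi}g\|_{L_2(I\times C_j)} .
$$
Put $\mathcal Gg=z=\sum_jz_j$. Young's inequality on $\mathbb Z^d$, with the kernel $e^{-|j|}$, gives $\|\tau^{3/2}z\|_X\le C\|g\|_X$. Since $e^\tau z$ is square integrable on bounded sets, cutting off near the endpoints of $I$ produces no boundary terms in the limit. So the equation holds in $\mathbb R\times\Omega_1$.

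On $\operatorname{supp}\chi_n\times\Omega_2$ we use (9) with $\ell=1/\tau_n$. Translations by points in the supports of the kernels change $\vartheta$, $\tau$ and $\tau\phi$ by $O(1)$. Hence
$$
\|\mathbf 1_{\Omega_2}\nabla z\|_X\le C\big(\|\tau^{-1}g\|_X+\|\tau z\|_X\big)\le C(\min\tau)^{-1/2}\|g\|_X .
$$
Since $\min\tau\to\infty$ as $s\to\infty$, the lemma follows. ∎

*Proof of Theorem 2.5.* Write $f[y]=f(t,x,y,\nabla y)$, and let $\bar y$ solve (1) with $u=0$. Then $\|\bar y\|_{L_1((0,T);W^1_p)}\le C\|y_0\|_p$. Let $\beta(t)$ be smooth, equal to $1$ for $t\le T/2$ and to $0$ for $t\ge3T/4$. Set
$$\mathcal N(z)=f[\beta\bar y+z]-\beta f[\bar y]-\beta'\bar y .$$
Fix $s$ as in Lemma 4.2 with $\varepsilon=1/(2M)$.

The function $\mathcal N(0)$ vanishes for $t\notin[T/2,3T/4]$ and is bounded by $C(|\bar y|+|\nabla\bar y|)$. By (10) applied to $\bar y$, and by the inequalities of Hölder and Minkowski,
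$$\|\mathcal N(0)\|_X+\|\mathcal N(0)\|_Y\le C\|y_0\|_p.$$
Thus $g\mapsto\mathbf 1_{\Omega_2}\mathcal N(\mathcal Gg)$ is a contraction of $X$. Let $g$ be its fixed point and put $z=\mathcal Gg$. Then
$$
(\partial_t+A)z=\mathcal N(z)\ \text{ in }\mathbb R\times\Omega_2,\qquad\|z\|_X+\|\mathbf 1_{\Omega_2}\nabla z\|_X\le C\|y_0\|_p .
$$
Another application of (10) gives
$$\sum_{|\alpha|<m}\|\mathbf 1_{\Omega_3}\partial_x^\alpha z\|_Y\le C\|y_0\|_p.$$

Choose $\chi\in C_b^\infty(\mathbb R^d)$ supported in $\Omega_3$ and equal to $1$ on $\Omega_4$. Put
$$
y=\beta\bar y+\chi z,\qquad u=\chi\,\mathcal N(z)-\mathcal N(\chi z)+[A,\chi]z .
$$
Then $(\partial_t+A)y=f[y]+u$. The function $u$ vanishes on $\Omega_4\supset\mathbb R^d\setminus E$, and
$$\|u\|_{L_\infty((0,T);L_p)}\le\|u\|_Y\le C\|y_0\|_p.$$
Both $\chi z$ and $(\partial_t+A)(\chi z)$ belong to $L_\infty(\mathbb R;L_p)$ and vanish for $t\notin I$. So $\chi z$ is given by Duhamel's formula, is continuous in $L_p$, and vanishes at $t=T$. Hence $y$ is the mild solution of (1), and $y(T)=0$. ∎

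## 5 Discussion of the hypotheses and open questions

### 5.1 Control sets with bounded complement

If $\mathbb R^d\setminus E$ is bounded, the conclusion of Theorem 2.5 holds for every homogeneous strongly elliptic $a$. For $m=2$ this is a special case of that theorem. For $m\ge4$, Trèves' identity [Hö85, Lemma 17.2.2] gives
$$\tau^{m/2}\|e^{\tau x_1^2}v\|_2\le C\|e^{\tau x_1^2}(A-i\sigma)v\|_2,\qquad v\in C_c^\infty(\mathbb R^d),$$
where $x_1$ is the first coordinate. This yields Proposition 4.1 when the sets $\Omega_\lambda$ are replaced by decreasing concentric balls containing $\mathbb R^d\setminus E$. The rest of Section 4 is unchanged. So the obstruction in Theorem 2.3 arises only when one passes from bounded uncontrolled regions to thick control sets.

### 5.2 Cases that remain open

In dimension two, $\operatorname{Im}\mathcal C$ is contained in finitely many lines, and our construction does not apply.

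For symbols of polyharmonic type we have treated equidistributed sets only. We do not know whether every thick set suffices when $m\ge4$. We have also not classified the operators that combine a principal part of polyharmonic type with terms of order between $2$ and $m-1$.

Finally, the perturbation in Theorem 2.3 depends on $t$ and $x$. It excludes every approach to (1) that needs observability for all bounded potentials. It does not decide whether a nonlinearity $f(y,\nabla y)$ without explicit dependence on $(t,x)$ can obstruct null-controllability.

## Appendix A. Proof of Proposition 4.1

The real projective space is connected and $\operatorname{Re}q^k>0$. After multiplying $q$ by a $k$-th root of unity, we may therefore assume that $|\arg q(\xi)|\le\vartheta_0<\pi/(2k)$ for real $\xi\ne0$. If $\mu^k\in i\mathbb R$, then $\mu=0$ or $|\arg\mu|\ge\pi/(2k)$.

For $\zeta=\xi+iN$ we have the identity $q(\zeta)-i\nabla q(\zeta)\cdot N=q(\xi)+q(N)$. Hence, for all such $\mu$,
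$$
|q(\zeta)-\mu|+|\nabla q(\zeta)\cdot N|\ge2c_0(|\zeta|^2+|\mu|). \tag{11}
$$

The function $\sum_i\cos(\pi x_i/G)$ of the coordinates of $x$ has critical set $G\mathbb Z^d$. Compose it with a diffeomorphism that sends each centre $x_j$ to $Gj$. We take the time-one flow of the vector field that equals $Gj-x_j$, multiplied by a fixed cut-off, in the $j$-th cube. We obtain $\psi\in C_b^\infty$ with $|\nabla\psi|\ge c$ on $\Omega_{1/2}$. Let $\phi=e^{\gamma\psi}-C_\gamma$, where $\gamma$ will be large and $C_\gamma$ is such that $\phi\le-1$.

The operator $A-i\sigma$ is a product of $k$ factors $q(D)-\tau^2\mu$ with $\mu^k\in i\mathbb R$. Each factor preserves $C_c^\infty(\Omega_1)$, so it suffices to treat one of them. Put $h=1/\tau$ and $Q=q(hD+i\nabla\phi)-\mu$. We show that for small $h$, uniformly in $\mu$,
$$
h^{1/2}\|\langle hD\rangle^2v\|_2\le C\|Qv\|_2,\qquad v\in C_c^\infty(\Omega_1). \tag{12}
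$$
Conjugation by $e^{-\langle x-j\rangle}$ changes $Qv$ by $O(h)\|\langle hD\rangle v\|_2$, which can be absorbed. Thus (12) implies the proposition.

Write $\zeta=\xi+i\nabla\phi$ and $w=\nabla q(\zeta)$. The semiclassical principal symbol of $Q$ is $q(\zeta)-\mu$. That of $h^{-1}[Q^*,Q]$ is
$$
2\phi''w\cdot\bar w=2\gamma e^{\gamma\psi}\big(\gamma|w\cdot\nabla\psi|^2+\psi''w\cdot\bar w\big).
$$
Suppose that $x\in\Omega_{1/2}$ and $|q(\zeta)-\mu|\le c_0|\zeta|^2$. Then (11) gives $|w\cdot\nabla\psi|\ge c|\zeta|$, with $c$ independent of $\gamma$. Since $|w|\le C|\zeta|$, we can fix $\gamma$ so that $\phi''w\cdot\bar w\ge c'|\zeta|^2$ at all such points.

By (11) with $N=0$, we have $|q(\xi)-\mu|\ge2c_0(|\xi|^2+|\mu|)$. If $|\mu|$ exceeds a large constant $\mu_0$, this bound dominates the lower order terms of $Q$, and (12) follows.

Now let $|\mu|\le\mu_0$. On $\Omega_{1/2}$ the quantity $|\zeta|$ is bounded below, and $|q(\zeta)-\mu|\ge c|\xi|^2$ for large $\xi$. So for a large constant $K$,
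$$
K|q(\zeta)-\mu|^2+2\phi''w\cdot\bar w\ge c\langle\xi\rangle^4\quad\text{on }\Omega_{1/2}\times\mathbb R^d .
$$
This bound becomes global if we add $\chi(x)\langle\xi\rangle^4$, where $0\le\chi\in C_b^\infty$ vanishes on $\Omega_1$ and is large outside $\Omega_{1/2}$. The added operator annihilates $C_c^\infty(\Omega_1)$. All coefficients are bounded in $C_b^\infty$, so the semiclassical Gårding inequality [Zw12, Chapter 4] gives, for small $h$,
$$
K\|Q^*v\|_2^2+h^{-1}\big(\|Qv\|_2^2-\|Q^*v\|_2^2\big)\ge\frac c2\|\langle hD\rangle^2v\|_2^2 .
$$
For $h\le1/K$ this yields (12). ∎
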